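# Labeling Tricks on Arbitrary Graphs: Tight Bounds for Separating Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A plain graph neural network (GNN) represents a subgraph by pooling node embeddings, and therefore confuses many non-isomorphic subgraphs. Wang & Zhang (2022) showed that the zero-one labeling trick separates $\omega(2^n n^{2\epsilon-1})$ of the confused pairs, provided that the graph has no features and its degrees are bounded by a small power of $\log n$ depending on the depth. We determine the number of such pairs, up to an absolute constant factor, for every graph and every depth. The answer depends on the color class sizes and on the largest number $m$ of disjoint node pairs that share a color but are not twins. One fixed linear network with two labeled layers separates all but an $O(m^{-1/2})$ fraction of the confused pairs, so the count is asymptotically exact when $m\to\infty$. In the original setting it is $4^{n-o(n)}$. For subgraphs with $k\le n/2$ nodes, the failure probability is $O(n/(k\sqrt m))$. Both rates are optimal in the worst case among all permutation-invariant models, and one layer is not enough. The guarantees extend to the max-zero-one labels used in batch training.

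## 1 Introduction

Many prediction tasks concern a group of nodes inside a large network, such as the proteins in a biological process or the symptoms of a disease. The simplest model for these tasks computes node embeddings once and pools them over the group. It learns how many nodes of each kind the group contains, but not how those nodes are joined to one another.

GLASS (Wang & Zhang, 2022) addresses this by marking the nodes of the target subgraph before message passing. The main quantitative result of that paper, its Theorem 3, counts the pairs of subgraphs that an $h$-layer plain GNN confuses and GLASS separates. It gives $\omega(2^n n^{2\epsilon-1})$ pairs in a featureless $n$-node graph whose degrees lie between $1$ and $O(\log^{(1-\epsilon)/(2h)}n)$. (The printed statement omits $h$ from this exponent. We use the exponent that appears in its proof.)

Several questions remain. There are $4^n$ pairs of subgraphs, so the bound covers an exponentially small share of them. It does not apply to graphs with hubs or features. It gives no guarantee for subgraphs of a prescribed size. It also concerns zero-one labels, whereas GLASS is trained with max-zero-one labels.

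**Present work.** We address these questions without assumptions on the graph.

1. We determine the number of pairs gained by labeling within a factor of $64$ on every graph. With at least two layers, we determine it asymptotically whenever almost all confused pairs are non-isomorphic. In that case two linear layers separate almost all of them (Theorem 1 and Corollary 1).
2. We prove a corresponding bound for every subgraph size. It also shows that no plain GNN can predict the output of these two layers, except with small probability (Theorem 2).
3. We extend both bounds to max-zero-one labels (Theorem 3).
4. We show that the rates and the number of layers cannot be improved (Propositions 2 and 3).

## 2 Related Work

**Labeling trick.** Srinivasan & Ribeiro (2020) showed that node representations do not determine representations of node sets. Zhang et al. (2021) formalized labeling tricks and found $\omega(n^{2\epsilon})$ pairs of links that they separate in low-degree graphs. Wang & Zhang (2022) adapted that pigeonhole argument to subgraphs. The latest published version we know of is by Wang, Li & Zhang (2025). It retains the bound $\omega(2^n n^{2\epsilon-1})$, for degrees at most $((1-\epsilon)\log n)^{1/(2h+2)}$. These papers exchange two nodes with equal embeddings and different neighborhoods, and Wang & Zhang detect the exchange through the internal edge count. We start from the same idea.

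**Subgraph representation learning.** Alsentzer et al. (2020) formulated the general task. Methods after GLASS include translating subgraphs into nodes (Kim & Oh, 2024) and Weisfeiler–Lehman kernels for subgraphs (Kim & Oh, 2025). We know of no improvement to the above count in this line of work.

**Anticoncentration.** We use the Littlewood–Offord inequality of Erdős (1945) and, for subgraphs of a given size, its quadratic analogue by Kwan & Sauermann (2023). Kwan, Sudakov & Tran (2019) studied the edge count of a random node set by pairing nodes, passing to independent signs, and finding many disjoint nonzero quadratic coefficients. We follow that strategy. Our bilinear estimate has the two-step form of Costello (2013, Theorem 4), with a different first step because our matrices can be sparse. The edge count alone does not satisfy our bounds. The main new ingredient is Lemma 2, which shows that adding the count of two-step walks supplies enough nonzero coefficients in every graph.

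## 3 Preliminaries

Let $\mathcal G=(V,E,X)$ be a simple undirected graph with $n$ nodes, adjacency matrix $A$, and node features $X$. We identify an induced subgraph with its node set $S\subseteq V$. Write $x_S$ for its indicator vector, $e_v$ for $x_{\{v\}}$, and $N(v)$ for the neighborhood of $v$. Two subgraphs are *isomorphic*, written $S\simeq T$, if a feature-preserving automorphism of $\mathcal G$ maps $S$ to $T$.

**Plain GNNs and GLASS.** A plain GNN passes messages on $\mathcal G$ and applies a READOUT function to the multiset of embeddings of the nodes in $S$. GLASS does the same after giving each node $v$ the extra input $x_S(v)$.

**Definition 1.** A *coloring* $c$ partitions $V$ into nonempty classes $V_1,\dots,V_K$, of sizes $n_1,\dots,n_K$, such that nodes in one class have equal features. The *profile* of $S$ is $\pi(S)=(|S\cap V_i|)_{i\le K}$. An ordered pair $(S,T)$ is a *collision* if $\pi(S)=\pi(T)$.

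By Vandermonde's identity, the number of collisions is

$$Z=\prod_{i=1}^K\binom{2n_i}{n_i}.\tag{1}$$

The main example is the $h$-round Weisfeiler–Lehman coloring $c_h$. Here $c_0(v)=X_v$, and $c_{j+1}(v)$ consists of $c_j(v)$ and the multiset of $c_j$-colors on $N(v)$. All $h$-layer plain GNNs agree on $S$ and $T$ exactly when $(S,T)$ is a collision for $c_h$ (Xu et al., 2019; Morris et al., 2019). Our theorems allow any coloring. In particular they cover the orbit partition, which corresponds to a node-most-expressive GNN.

**Problem (the gain of labeling).** Determine the number $N_h(\mathcal G)$ of ordered pairs of subgraphs on which all $h$-layer plain GNNs agree, but some $h$-layer GLASS does not.

Such pairs are necessarily non-isomorphic. Counting unordered pairs divides $N_h$ by two.

## 4 Which Failures of Plain GNNs Can Be Repaired

Some collisions are forced by symmetry. Nodes $u,v$ are *twins* if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. Exchanging two twins of the same color is an automorphism, so no invariant model can detect it. The following parameter counts the exchanges that are not of this kind.

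**Definition 2.** The *ambiguity* $m=m(\mathcal G,c)$ is the largest number of disjoint pairs $\{u,v\}$ such that $c(u)=c(v)$ and $u,v$ are not twins.

**Proposition 1.** *For every graph and coloring, a uniformly random collision satisfies $\Pr[S\simeq T]\ge4^{-m}$.*

Thus nothing can be repaired when $m=0$. An invariant model can separate almost all collisions only if $m\to\infty$. We next show that this condition is also sufficient.

## 5 The Gain of Labeling on Every Graph

We use one fixed GLASS model. Its first layer computes $a_v=\sum_{u\in N(v)}x_S(u)$. Its second layer outputs $(a_v,\sum_{u\in N(v)}a_u)$. Sum pooling over $S$ gives

$$\Phi(S)=(\Phi_1(S),\Phi_2(S))=\big(x_S^\top Ax_S,\ x_S^\top A^2x_S\big).\tag{2}$$

The two coordinates count the walks of length one and two with both ends in $S$.

### 5.1 Zero-one labels

**Theorem 1.** *Let $\mathcal G$ be any graph, with maximum degree $\Delta$, and let $c$ be any coloring with ambiguity $m\ge1$. For a uniformly random collision $(S,T)$,*

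$$\Pr[\Phi(S)=\Phi(T)]\le\frac{340}{\sqrt m},\tag{3}$$

$$\Pr[\Phi_1(S)=\Phi_1(T)]\le\min\Big\{\frac{63}{64},\ 200\sqrt{\frac{\Delta+1}{m}}\Big\}.\tag{4}$$

Together with Proposition 1, this shows that the following are equivalent along any sequence of colored graphs:

- the ambiguity tends to infinity;
- almost all collisions are non-isomorphic;
- the model $\Phi$ separates almost all collisions.

Taking $c=c_h$ answers the counting problem.

**Corollary 1.** *Let $\mathcal G$ be any graph, let $h\ge1$, and compute $m$ and $Z$ from $c_h$. If $m=0$, then $N_h(\mathcal G)=0$. Otherwise*

$$Z/64\le N_h(\mathcal G)\le Z,$$

*and for $h\ge2$ we also have $N_h(\mathcal G)\ge(1-340/\sqrt m)Z$.*

Part (a) of the next corollary contains the degree ranges of Wang & Zhang (2022) and Wang, Li & Zhang (2025). Part (b) allows dense graphs and unbounded depth.

**Corollary 2.** *Let $\mathcal G$ be featureless.*

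*(a) Fix $h\ge1$. If all degrees lie between $1$ and $\Delta=o(\log^{1/h}n)$, then*

$$N_h(\mathcal G)=\big(1-O(\sqrt{\Delta/n})\big)Z\ \ge\ 4^{\,n-n^{o(1)}}.$$

*(b) If $\mathcal G$ is regular and is neither complete nor edgeless, then, uniformly in the degree and in $h\ge2$,*

$$N_h(\mathcal G)=\big(1+O(n^{-1/2})\big)\frac{4^n}{\sqrt{\pi n}}.$$

*In both cases $m\ge n/4$ for large $n$.*

The proofs are in Appendices A.3–A.6. The idea is that an exchange of $u$ and $v$ is detected by a third node that treats them differently. A single hub may be the only such node for many pairs, and then all these detections can fail together. But if two exchanges change adjacency to the hubs in non-orthogonal ways, they detect each other through walks of length two. Few hubs admit few orthogonal vectors, so there are always $\Omega(m)$ disjoint detections.

### 5.2 Subgraphs of a given size

Most collisions involve about half of the nodes, while target subgraphs are usually much smaller. The next theorem treats each size separately.

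**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any graph and any coloring with $m\ge1$. Let $S$ be a uniformly random $k$-node subgraph, where $0<k<n$, and put $p=\min(k,n-k)/n$. For every function $g$ from profiles to $\mathbb R^2$,*

$$\Pr\big[\Phi(S)=g(\pi(S))\big]\le\frac{C}{p\sqrt m}.\tag{5}$$

*The same bound holds for $\Pr[\Phi(S)=\Phi(T)]$ when $T$ is drawn uniformly from the subgraphs that collide with $S$.*

Any plain GNN whose node embeddings are determined by $c$ computes a function $g(\pi(S))$. Hence (5) limits its accuracy on a target that GLASS computes exactly. In both cases of Corollary 2, the bound tends to zero as soon as $\sqrt n\ll k\le n/2$. For example, in every regular graph that is neither complete nor edgeless, $\Phi$ separates all but an $O(\sqrt n/k)$ fraction of all pairs of $k$-node subgraphs, for $k\le n/2$.

### 5.3 Max-zero-one labels

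With max-zero-one labels, a node is marked if it belongs to any subgraph in the batch. Let $B$ be the union of the other subgraphs in the batch. The network (2) then outputs

$$\Phi^B(S)=\big(x_S^\top Ax_{S\cup B},\ x_S^\top A^2x_{S\cup B}\big).$$

**Theorem 3.** *Fix any $B\subseteq V$ with $m'=m-2|B|>0$. For a uniformly random collision,*

$$\Pr[\Phi^B(S)=\Phi^B(T)]\le\frac{340}{\sqrt{m'}},\qquad \Pr[\Phi^{B\cup T}(S)=\Phi^{B\cup S}(T)]\le\frac{340}{\sqrt{m'}}.$$

*Theorem 2 also holds with $\Phi^B$ and $m'$ in place of $\Phi$ and $m$.*

The second inequality covers the case in which $S$ and $T$ belong to the same batch. The set $B$ may overlap the targets and their neighborhoods. Since $\Phi^B$ depends on $B$, it may also separate some isomorphic pairs. By (3), these form at most a $340/\sqrt m$ fraction of the collisions.

## 6 Tightness

**Rates.** A more expressive invariant model cannot improve the worst-case rates, for any combination of $n$, $m$ and $k$.

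**Proposition 2.** *For all $2\le m\le n/2$ there is an $n$-node graph whose coloring $c_h$ has ambiguity $m$ for every $h\ge1$, and on which a uniformly random collision satisfies $\Pr[S\simeq T]\ge1/(9\sqrt m)$. On the same graph, for every $k$, the pair $(S,T)$ of Theorem 2 satisfies*

$$\Pr[S\simeq T]\ge\frac19\min\Big\{1,\frac1{p\sqrt m}\Big\}.$$

**Depth.** The second layer is needed in the presence of hubs, even if the first layer and the READOUT are arbitrary.

**Proposition 3.** *There are graphs whose colorings $c_h$, $h\ge1$, have arbitrarily large ambiguity, and on which every one-layer GLASS fails to separate at least $1/6$ of the collisions.*

## 7 Conclusion

On every graph, the number of subgraph pairs gained by the zero-one labeling trick is either zero or within an absolute factor of $\prod_i\binom{2n_i}{n_i}$. Whenever some invariant model separates almost all collisions of a plain GNN, two linear labeled layers do so as well, at the optimal worst-case rate. Our constants are not optimized, and the probabilities refer to uniformly sampled subgraphs. Structured distributions, such as random connected subgraphs, remain to be studied.

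## 8 Reproducibility Statement

This paper contains no experiments. All proofs are in the appendix, and the two external inequalities they rely on are stated in Appendix A.1.

## A Appendix

### A.1 Cited inequalities

Let $\xi$ be a vector of independent uniform signs in $\{-1,1\}$.

**Linear inequality** (Erdős, 1945). If a real vector $b$ has $s$ nonzero entries, then for every $z\in\mathbb R$,

$$\Pr[b^\top\xi=z]\le2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(1+s)^{-1/2}.\tag{6}$$

**Quadratic inequality** (Kwan & Sauermann, 2023, Theorem 1.1). There is an absolute constant $C_0$ such that the following holds. Let $Q$ be a real polynomial of degree at most two, and let $r\ge1$. Suppose that no assignment of signs to any $r-1$ variables determines $Q(\xi)$. Then $\Pr[Q(\xi)=z]\le C_0/\sqrt r$ for every $z$.

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $U\subseteq V$, and let $S_0,T_0\subseteq U$ have equal profiles. A uniformly random collision satisfies $S\cap U=S_0$ and $T\cap U=T_0$ with probability at least $4^{-|U|}$.*

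*Proof.* Put $r_i=|V_i\setminus U|$. The probability equals $\prod_i\binom{2r_i}{r_i}/\binom{2n_i}{n_i}$. Now apply $\binom{2r}{r}\le4\binom{2r-2}{r-1}$ once for each node of $U$. $\square$

*Proof of Proposition 1.* Let $U$ consist of the $2m$ nodes in a largest family of pairs from Definition 2. By Lemma 1, the event $S\cap U=T\cap U$ has probability at least $2^{2m}4^{-2m}=4^{-m}$. On this event, $S$ and $T$ have equally many nodes in each $V_i\setminus U$. By maximality, the nodes of $V_i\setminus U$ are pairwise twins. They also have equal features, so every permutation of them is an automorphism. Hence $S\simeq T$. $\square$

### A.3 Two-step walks give many disjoint detections

Put

$$M_*=A+\sqrt2\,A^2,$$

so that $x_S^\top M_*x_S=\Phi_1(S)+\sqrt2\,\Phi_2(S)$. Call a quadruple $(u,v,w,w')$ of distinct nodes *good* if

$$c(u)=c(v)\qquad\text{and}\qquad(e_u-e_v)^\top M_*(e_w-e_{w'})\ne0.$$

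**Lemma 2.** *For every $B\subseteq V$, there are at least $(m-2|B|-2)/8$ disjoint good quadruples in $V\setminus B$. In particular, if $m'=m-2|B|\ge18$, there are at least $m'/9$.*

*Proof.* Take a maximal family of $t$ disjoint good quadruples in $V\setminus B$. Let $W$ consist of their nodes together with $B$, so that $|W|=4t+|B|$. Among $m$ pairs as in Definition 2, let $\{u_i,v_i\}$, $1\le i\le s$, be those that avoid $W$. Then $s\ge m-|W|$.

We claim that $s\le|W|+2$. This gives $m\le2|W|+2=8t+2|B|+2$, as required. To prove the claim we may assume $s\ge3$, so that $n-|W|-4>0$.

Put $d_i=e_{u_i}-e_{v_i}$ and $O_i=V\setminus(W\cup\{u_i,v_i\})$. By maximality, $M_*d_i$ is constant on $O_i$. The vectors $Ad_i$ and $A^2d_i$ are integral and $\sqrt2$ is irrational, so each of them is constant on $O_i$. Let $\alpha_i$ be the value of $Ad_i$ on $O_i$, and let $f_i$ be its restriction to $W$.

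For $j\ne i$, both $u_j$ and $v_j$ lie in $O_i$. Therefore

$$\langle Ad_i,Ad_j\rangle=d_j^\top A^2d_i=0.$$

We now compute the same inner product coordinate by coordinate. On $\{u_i,v_i\}$, the vector $Ad_j$ is constant, while $Ad_i$ has entries $-A_{u_iv_i}$ and $A_{u_iv_i}$. These two nodes thus contribute zero in total, and so do $u_j,v_j$. It follows that

$$\langle f_i,f_j\rangle+(n-|W|-4)\,\alpha_i\alpha_j=0.$$

Hence the $s$ vectors $\big(f_i,\ \alpha_i\sqrt{n-|W|-4}\big)\in\mathbb R^{|W|+1}$ are pairwise orthogonal. Since $u_i,v_i$ are not twins, $Ad_i$ has a nonzero entry outside $\{u_i,v_i\}$, so none of these vectors is zero. Thus $s\le|W|+1$. $\square$

### A.4 An anticoncentration lemma

The function $f$ below is arbitrary. This is what allows an arbitrary predictor in Theorem 2.

**Lemma 3.** *Let $a\ge1$, and let $\xi,\eta$ be independent and uniform in $\{-1,1\}^a$. Let $R$ be a real $a\times a$ matrix with no zero on its diagonal. Let $Q$ be a polynomial of degree at most two, and let $f$ be any real function. Then*

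$$\Pr\big[Q(\xi)+\xi^\top R\eta=f(\eta)\big]\le C_1/\sqrt a$$

*for an absolute constant $C_1$. If $Q$ is affine, the probability is at most $6/\sqrt a$.*

*Proof.* **(1) Affine $Q$.** Absorb the constant term into $f$, write $Q(\xi)=b^\top\xi$, and put $z=R\eta+b$. Let $\mathcal E$ be the event that at least $11a/12$ entries of $z$ vanish. For each $\eta\notin\mathcal E$, inequality (6) bounds the probability of $\xi^\top z=f(\eta)$ by $\sqrt{12/a}$. Since $\sqrt6+\sqrt{12}<6$, it suffices to prove

$$\Pr[\mathcal E]\le\sqrt{6/a}.\tag{7}$$

Draw row indices $i_1,i_2,\dots$ uniformly from $\{1,\dots,a\}$, independently of each other and of $\eta$. Let $U_r$ be the union of the supports of rows $i_1,\dots,i_r$ of $R$. Put $s_r=|U_r\setminus U_{r-1}|$, and let $J_r$ count the indices $l\le r$ with $s_l\ge1$. Fix an integer $L$. Let $\tau$ be the first $r$ with $|U_r|\ge a/2$, or $L$ if that comes earlier. Define

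$$H_r=(12/11)^r\,\mathbf 1\{z_{i_1}=\dots=z_{i_r}=0\},\qquad Y_r=(12/11)^r(2/3)^{J_r/2}.$$

For fixed $\eta\in\mathcal E$, the process $H_r$ is a submartingale starting at $1$. Optional stopping and $H_\tau\ge0$ give $\Pr[\mathcal E]\le\mathbb EH_\tau$.

Next fix the row indices, which determine $\tau$. Reveal $\eta$ successively on $U_1$, $U_2\setminus U_1$, and so on. At step $r$, the entry $z_{i_r}$ has $s_r$ unrevealed signs with nonzero coefficients. By (6),

$$\Pr_\eta[z_{i_1}=\dots=z_{i_\tau}=0]\le\prod_{r\le\tau}(1+s_r)^{-1/2}\le(2/3)^{J_\tau/2}\,(1+|U_\tau|/3)^{-1/2}.$$

The last step uses $1+s\ge\frac32(1+s/3)$ for $s\ge1$, together with $\prod_r(1+s_r/3)\ge1+\sum_rs_r/3$. Consequently

$$\Pr[\mathcal E]\le\mathbb E\big[Y_\tau\,(1+|U_\tau|/3)^{-1/2}\big].\tag{8}$$

While $|U_r|<a/2$, the index $i_{r+1}$ lies outside $U_r$ with probability at least $1/2$. In that case $s_{r+1}\ge1$, because the diagonal entry of that row is nonzero. So, on the event $|U_r|<a/2$,

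$$\mathbb E[Y_{r+1}\mid i_1,\dots,i_r]\le\lambda Y_r,\qquad\lambda=\tfrac6{11}\big(1+\sqrt{2/3}\big)<1.$$

This gives $\mathbb EY_\tau\le1$ and $\mathbb E\big[Y_L\mathbf 1\{|U_L|<a/2\}\big]\le\lambda^L$. Splitting (8) according to whether $|U_\tau|\ge a/2$, we obtain

$$\Pr[\mathcal E]\le(1+a/6)^{-1/2}+\lambda^L.$$

Letting $L\to\infty$ proves (7).

**(2) General $Q$.** Using $\xi_i^2=1$, make $Q$ multilinear. Take a maximal family of quadratic monomials of $Q$ that have nonzero coefficients and share no variables. Let $r$ be its size.

Suppose $r\ge a/4$, and fix $\eta$. Any assignment to $r-1$ of the variables $\xi_i$ leaves one of these monomials untouched, so $Q(\xi)+\xi^\top R\eta$ remains nonconstant. The quadratic inequality gives the bound $2C_0/\sqrt a$.

Suppose $r<a/4$. Condition on both $\xi_i$ and $\eta_i$ for the $2r$ indices occurring in the family. By maximality, the remaining equation has the form treated in step (1), in dimension greater than $a/2$. This gives the bound $6\sqrt2/\sqrt a$. $\square$

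### A.5 Proof of Theorem 1

For a symmetric matrix $M$, an *$M$-triple* is a triple $(u,v,w)$ of distinct nodes with $c(u)=c(v)$ and $(e_u-e_v)^\top Me_w\ne0$.

**Lemma 4.** *If there are $t\ge1$ disjoint $M$-triples, then a uniformly random collision satisfies*

$$\Pr\big[x_S^\top Mx_S=x_T^\top Mx_T\big]\le\min\{63/64,\ 113/\sqrt t\}.$$

*Proof.* Denote the triples by $(u_i,v_i,w_i)$, and put $d_i=e_{u_i}-e_{v_i}$. Call triple $i$ *active* if both of the following hold:

- one of $u_i,v_i$ lies in $S\setminus T$ and the other lies in $T\setminus S$;
- $w_i$ lies in both of $S,T$ or in neither.

Let $a$ be the number of active triples.

**(1) Many triples are active.** A triple has four active patterns, and each has equal profiles on the two sides. By Lemma 1, a triple is active with probability at least $4\cdot4^{-3}=1/16$. Hence $\mathbb Ea\ge t/16$.

Encode $(S,T)$ by the $2n$ bits $x_S(v)$ and $1-x_T(v)$. It is a collision exactly when, for every class $V_i$, precisely $n_i$ of the $2n_i$ corresponding bits equal $1$. The variable $a$ depends on $6t$ bits, and changing one bit changes it by at most $1$.

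Reveal these $6t$ bits one at a time. Suppose that both values of the next bit are possible. Take a uniform completion in which it is $1$, and exchange it with a uniformly chosen unrevealed $0$ of the same class. By symmetry, the result is a uniform completion in which it is $0$. The two conditional expectations of $a$ therefore differ by at most $2$. Each increment of the Doob martingale then has conditional variance at most $1$, so $\operatorname{Var}a\le6t$. Chebyshev's inequality yields

$$\Pr[a<t/32]\le\min\{1,6144/t\}\le79/\sqrt t.\tag{9}$$

**(2) Active triples give independent signs.** Condition on the set $I$ of active triples and on the restrictions of $S,T$ to all nodes outside these triples. All $4^{|I|}$ choices of active patterns give collisions, so they are equally likely. Let $\xi_i=1$ if $u_i\in S$ and $\eta_i=1$ if $w_i\in S$, with the value $-1$ otherwise. These are independent uniform signs. For fixed vectors $\sigma,y$ we have

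$$x_S-x_T=\sigma+\sum_{i\in I}\xi_id_i,\qquad x_S+x_T=y+\sum_{j\in I}\eta_je_{w_j}.$$

Since $M$ is symmetric,

$$x_S^\top Mx_S-x_T^\top Mx_T=(x_S-x_T)^\top M(x_S+x_T)=\xi^\top R\eta+\ell(\xi,\eta),\tag{10}$$

where $\ell$ is affine and $R_{ij}=d_i^\top Me_{w_j}$. No diagonal entry of $R$ is zero.

If $a\ge t/32$, the affine case of Lemma 3 bounds the probability that (10) vanishes by $6\sqrt{32/t}\le34/\sqrt t$. Adding (9) gives $113/\sqrt t$.

For the other bound, use only one triple. It is active with probability at least $1/16$. In that case (10) is a nonzero multilinear polynomial in two signs, so it is nonzero with probability at least $1/4$. $\square$

*Proof of Theorem 1.* Inequality (3) is trivial for $m<18$. Otherwise, Lemma 2 gives at least $m/9$ disjoint good quadruples. For each of them, at least one of $(u,v,w)$ and $(u,v,w')$ is an $M_*$-triple. Lemma 4 now gives the bound $339/\sqrt m$.

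For (4), take a maximal family of $t$ disjoint $A$-triples, with node set $W$. Consider any of the $m$ pairs in Definition 2. If it avoids $W$, then some third node is adjacent to exactly one of its members, and by maximality that node lies in $W$. So every pair meets $W$ or its neighborhood, which gives $m\le3t(\Delta+1)$. In particular $t\ge1$. Lemma 4 and $113\sqrt3<200$ give (4). $\square$

### A.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Every pair counted by $N_h$ is a collision, so $N_h\le Z$. The case $m=0$ follows from Proposition 1. An $h$-layer GLASS can compute $\Phi_1$ if $h\ge1$, and $\Phi$ if $h\ge2$, with any further layers acting as the identity. The lower bounds follow from (4) and (3). $\square$

*Proof of Corollary 2.* Suppose that every set of pairwise twins has at most $b$ nodes. In each color class, the nodes left over by a largest family in Definition 2 are pairwise twins. Therefore

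$$m\ge(n-Kb)/2.\tag{11}$$

(a) The color $c_h(v)$ is determined by the depth-$h$ unfolding tree of $v$. This is isomorphic to a rooted subtree of the complete $\Delta$-ary tree of depth $h$, which has at most $(\Delta+1)^h$ nodes. Hence $K\le2^{(\Delta+1)^h}=n^{o(1)}$.

Every node $u$ has a neighbor $w$, and all twins of $u$ lie in $N(w)\cup\{w\}$. We may thus take $b=\Delta+1$ in (11), obtaining $m\ge(1/2-o(1))n$. Now (4) gives $N_h=(1-O(\sqrt{\Delta/n}))Z$, and (1) gives $Z\ge4^n(2n+1)^{-K}$.

(b) Here $K=1$ for every $h$, so $Z=\binom{2n}{n}$. A set $P$ of pairwise twins is a clique or an independent set. Complementing the graph preserves twins, so to bound $|P|$ we may assume that $P$ is independent in a regular graph of degree $d\ge1$. A neighbor of one node of $P$ is adjacent to all of $P$, so $|P|\le d$. The neighbors of a node of $P$ lie outside $P$, so $d\le n-|P|$. Thus $|P|\le n/2$, and (11) gives $m\ge n/4$. Corollary 1 and Stirling's formula complete the proof. $\square$

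### A.7 Proof of Theorem 2

Taking $C\ge5$, we may assume $p^2m\ge18$. Then $m\ge72$, $n\ge144$, and $\min(k,n-k)\ge18$. Lemma 2 supplies $t\ge m/9$ disjoint good quadruples $(u_i,v_i,w_i,w'_i)$. Call one *active* if $S$ contains exactly one of $u_i,v_i$ and exactly one of $w_i,w'_i$. Let $a$ be the number of active quadruples, and put $\mu=\mathbb Ea$.

**(1) Many quadruples are active.** Write $(x)_j=x(x-1)\cdots(x-j+1)$. Each quadruple is active with probability

$$\theta=\frac{4\,(k)_2\,(n-k)_2}{(n)_4}\ge\frac{k^2(n-k)^2}{n^4}\ge\frac{p^2}4.$$

Thus $\mu=t\theta\ge p^2m/36$. Two given quadruples are both active with probability

$$\frac{16\,(k)_4\,(n-k)_4}{(n)_8}\le\theta^2\frac{(n)_4}{(n-4)_4}\le\theta^2\Big(1+\frac4{n-7}\Big)^4\le\theta^2\Big(1+\frac{20}n\Big).$$

Since $\mu\le t\le n/4$, we get $\operatorname{Var}a\le\mu+20\mu^2/n\le6\mu$. Therefore

$$\Pr[a<\mu/2]\le\min\{1,24/\mu\}\le5/\sqrt\mu.$$

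**(2) The profile does not depend on half of the signs.** Condition on the set $I$ of active quadruples and on the restriction of $S$ to all other nodes. The $4^{|I|}$ completions are equally likely. Put $d_i=e_{u_i}-e_{v_i}$ and $d'_i=e_{w_i}-e_{w'_i}$. Then

$$x_S=y+\frac12\sum_{i\in I}\xi_id_i+\frac12\sum_{j\in I}\eta_jd'_j,$$

where $y$ is fixed and the signs are independent and uniform. Expanding gives

$$x_S^\top M_*x_S=Q(\xi)+\xi^\top R\eta+Q'(\eta),\qquad R_{ij}=\tfrac12d_i^\top M_*d'_j,\tag{12}$$

where $Q,Q'$ have degree at most two. No diagonal entry of $R$ is zero, because the quadruples are good.

As $c(u_i)=c(v_i)$, the profile $\pi(S)$ depends only on $\eta$. Writing $g=(g_1,g_2)$, the event in (5) therefore implies

$$Q(\xi)+\xi^\top R\eta=g_1(\pi(S))+\sqrt2\,g_2(\pi(S))-Q'(\eta),$$

whose right side is a function of $\eta$. Lemma 3 bounds its conditional probability by $C_1/\sqrt a$. Together with step (1), the total probability is at most

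$$\frac{5+\sqrt2\,C_1}{\sqrt\mu}\le\frac{6(5+\sqrt2\,C_1)}{p\sqrt m}.$$

This proves (5).

For the last assertion, let $g(\pi)$ be a most likely value of $\Phi(S)$ given the profile $\pi$. Given their common profile, $S$ and $T$ are independent and identically distributed. Hence $\Pr[\Phi(S)=\Phi(T)]\le\Pr[\Phi(S)=g(\pi(S))]$. $\square$

### A.8 Proof of Theorem 3

All the bounds are trivial for $m'<18$. Otherwise, use Lemma 2 to choose at least $m'/9$ disjoint good quadruples outside $B$. We repeat the proofs of (3) and Theorem 2 with these quadruples and with $m'$ in place of $m$. The estimates on the number of active triples or quadruples are unchanged. It remains to check the forms of (10) and (12).

After conditioning, the sets $B\setminus S$ and $B\setminus T$ are fixed. We have

$$x_S^\top M_*x_{S\cup B}=x_S^\top M_*x_S+x_S^\top M_*x_{B\setminus S},$$

and the last term is affine in the signs. The same holds for $T$. So (10) and (12) keep their forms, with the same matrices $R$. This proves the first inequality and the extension of Theorem 2.

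If $S$ and $T$ share a batch, the relevant difference is $(x_S-x_T)^\top M_*x_{S\cup T\cup B}$. In an active triple, both $u_i$ and $v_i$ belong to $S\cup T$. Hence

$$x_{S\cup T\cup B}=y'+\frac12\sum_{j\in I}\eta_je_{w_j}$$

for a fixed vector $y'$. The difference again has the form (10), now with the matrix $R/2$. This proves the second inequality. $\square$

### A.9 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Take $m$ disjoint edges and $n-2m$ isolated nodes, without features. For every $h\ge1$, the coloring $c_h$ is the partition by degree. The isolated nodes are pairwise twins. The other $2m$ nodes can be paired so that each pair meets two different edges. The ambiguity is therefore $m$.

Condition on the common profile of $S$ and $T$, and let $j$ be their number of non-isolated nodes. Under either distribution in the proposition, $S$ and $T$ are now independent and uniform with this profile. They are isomorphic whenever they contain equally many edges.

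Each edge lies in $S$ with probability $\beta=(j)_2/(2m)_2\le j^2/(4m^2)$. Two given edges both lie in $S$ with probability $(j)_4/(2m)_4\le\beta^2$. The edge count thus has variance at most $m\beta\le j^2/(4m)$. By Chebyshev's inequality, at least $3/4$ of its probability mass lies on at most $1+2j/\sqrt m$ integers. The Cauchy–Schwarz inequality gives

$$\Pr[S\simeq T\mid\pi(S)]\ge\frac{9/16}{1+2j/\sqrt m}.$$

Since $j\le2m$, this is at least $1/(9\sqrt m)$, which proves the first claim.

For the second claim, replacing $S,T$ by their complements lets us assume $k\le n/2$. Then $\mathbb Ej=2mp$, and Jensen's inequality gives

$$\Pr[S\simeq T]\ge\frac{9/16}{1+4p\sqrt m}\ge\frac19\min\Big\{1,\frac1{p\sqrt m}\Big\}.\qquad\square$$

*Proof of Proposition 3.* Take two disjoint featureless stars with $b\ge2$ leaves each. For every $h\ge1$, the two color classes are the centers and the leaves. Leaves of different stars are not twins, so $m\ge b$.

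By (1), the fraction of collisions in which neither subgraph contains a center is $1/\binom42=1/6$. In such a collision, $|S|=|T|$, and every pooled node has label $1$ and a single neighbor with label $0$. A one-layer GLASS therefore pools the same multiset for $S$ and for $T$. $\square$
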